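\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\numberwithin{lemma}{section}
\numberwithin{definition}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathcal{C}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{The Worst-Case Number of Levers in Mechanical Networks with Given Numbers of Dampers and Inerters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the $n$-port admittances that are realizable with at most $p$ dampers, at most $q$ inerters, and arbitrarily many springs and levers, where a lever is an ideal two-winding transformer. This paper proves that the least number of levers sufficient for all of them, with the same bounds on dampers and inerters and no bound on springs, is
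\[
\tfrac12 n(n-1)+(n-1)p+q\min\{n+p-1,\,2n\}.
\]
This equals $q\min\{p,2\}$ for one-port networks and $n(n-1)/2$ for spring networks. The number is attained with at most $n+p+q$ springs. It cannot be lowered by allowing a sufficiently small approximation error or any fixed number of additional inerters.

\medskip

\noindent{\em Keywords:} Passive network synthesis, inerter, lever, ideal transformer, multiport spring network.
\end{abstract}

\section{INTRODUCTION} \label{sec: introduction}

Chen and Smith \cite{CS09} studied the admittances obtained from one damper, one inerter \cite{Smi02}, and any number of springs, without levers. Chen, Wang, Zou, and Chen \cite{CWZC15,CWZC15s} determined those for which three springs suffice. In the main case, the admittance is described by a non-negative definite matrix of order three. The figure in \cite[Section~V]{CWZC15s} shows that some of these matrices remain out of reach however many springs are used. This raises the question of how many levers are needed to reach them all. The present paper answers it for any numbers of ports, dampers, and inerters.

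A network consists of finitely many springs, dampers, and inerters with positive values, together with levers. A \textit{lever} has two pairs of terminals. It forces the elongation of the second pair to be a fixed nonzero real multiple of that of the first, and it absorbs no power. In the electrical analogy, the four components are the inductor, the resistor, the capacitor, and the ideal two-winding transformer. Realization always refers to the admittance matrix, which is assumed to be well-defined in the theorems. For $n\ge1$ and $p,q\ge0$, let
\begin{equation} \label{eq: L}
\begin{split}
L(n,p,q):={}&\tfrac12n(n-1)+(n-1)p\\
&+q\min\{n+p-1,\,2n\}.
\end{split}
\end{equation}

Theorem~1 states that every $n$-port network with at most $p$ dampers and $q$ inerters can be replaced by one that obeys the same bounds and has at most $n+p+q$ springs and $L(n,p,q)$ levers. Theorem~2 states that, for any fixed bound on the inerters, some of these admittances require at least $p+L(n,p,q)$ dampers and levers in total. This holds with unrestricted springs, and even if a small error is permitted. Theorem~3 combines the two results.

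Classical multiport synthesis \cite{Tel53,OY54,Bel68} allows transformers and economizes on resistors, reactive elements, or the total number of parameters; see \cite{Hug18} for sharp bounds on each kind of reactive element. The other classical line forbids transformers. Paramountcy \cite{SW58} shows that spring networks cannot always do without them. One-port networks can, if all other elements are unrestricted \cite{BD49}, but sometimes only at the price of extra storage elements \cite{Hug17}. The author knows of no earlier determination of the number of levers when springs are unrestricted. Counting parameters does not give it, because every added spring brings a new parameter.

For $p\le n+1$, the upper bound comes from the Foster--Cauer expansion \cite{Cau58}, and no novelty is claimed for that construction. Its lever count contains the product $pq$, so it is quadratic in the size of the network even for one port. The contributions here are a synthesis that needs only $2n$ levers per inerter for every $p$, and the matching lower bound for all $n$, $p$, and $q$.

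\section{Proof of Theorem~1}

\subsection{Preliminary Lemmas}

\begin{definition}
An \textit{extended form} $K$ on $\R^d$ equals a non-negative definite quadratic form on a subspace $\dom K$, and equals $+\infty$ elsewhere. Its value at $\xi$ is written $K[\xi]$. It is \textit{finite} if $\dom K=\R^d$, and is then identified with its matrix. With the convention $0\cdot\infty=0$, a term $\infty\cdot u^2$ expresses the constraint $u=0$.
\end{definition}

Sums, linear substitutions, and minimization over some of the variables preserve extended forms, and the minima are attained.

For a network and a real $s>0$, let $H(s)[x]$ be the minimum of
\begin{equation} \label{eq: energy}
\sum_{\text{springs}}k_e\xi_e^2+s\sum_{\text{dampers}}c_e\xi_e^2+s^2\sum_{\text{inerters}}b_e\xi_e^2 .
\end{equation}
Here $\xi_e$ is the elongation of element $e$, and the minimum is over the node displacements that obey the levers and give the port elongations $x\in\R^n$. The network is said to \textit{realize} $H$. Force balance is the stationarity condition of this problem. Hence, the admittance $Y(s)$ is well-defined exactly when $H(s)$ is finite, and then $H(s)=sY(s)$. Since $Y$ is rational, its values for $s>0$ determine it.

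\begin{definition}
For an extended form $K$ on $\R^n\times\R^p\times\R^q$, let
\begin{equation} \label{eq: HK}
H_K(s)[x]:=\min_{y,z}\big\{K[x,y,z]+s|y|^2+s^2|z|^2\big\}.
\end{equation}
The set of all these functions of $s>0$ is denoted by $\C(n,p,q)$.
\end{definition}

A network with at most $p$ dampers and $q$ inerters realizes a member of $\C(n,p,q)$. To see this, take the numbers $\sqrt{c_e}\,\xi_e$ and $\sqrt{b_e}\,\xi_e$, padded with zeros, as $y$ and $z$, and take the least value of the first sum in \eqref{eq: energy} as $K$. Note that $H_K$ is unaffected by orthogonal changes of $y$ or of $z$. The class is closed under linear substitutions in $x$ and under addition of a constant form in $x$.

Let $R_K$ be the symmetric matrix that acts as $(I+K)^{-1}$ on $\dom K$ and as zero on its orthogonal complement. The map $K\mapsto R_K$ is a bijection from the extended forms onto $\{R: 0\le R\le I\}$, and the extended forms are given the topology of this set. They then form a compact space, in which the positive definite matrices are dense. A linear relation $\nu^T\xi=0$ holds on $\dom K$ if and only if $R_K\nu=0$.

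\begin{lemma} \label{lemma: continuity}
The form $K'[x]=\min_w\{K[x,w]+w^TDw\}$ depends continuously on the extended form $K$ and the positive definite matrix $D$.
\end{lemma}
\begin{IEEEproof}
Let $R=R_K$ and $\hat D=\diag(I,D)$. The matrix $I-R+\hat DR$ is non-singular. Indeed, if it annihilates $v$, then multiplication by $(Rv)^T$ gives $Rv=0$, whence $v=0$. The maximizer of $2f^T\xi-\xi^T\hat D\xi-K[\xi]$ is $\xi=Rv$, where $f=(I-R+\hat DR)v$. Taking $f$ supported on the $x$-coordinates shows that $R_{K'}$ is the leading block of $R(I-R+\hat DR)^{-1}$. This is continuous in $R$ and $D$.
\end{IEEEproof}

\begin{lemma} \label{lemma: squares}
After an orthogonal change of $z\in\R^t$, any extended form $K[x,z]$ can be written as
\[
K_1[x]+\sum_{j=1}^t\kappa_j\big(z_j-u_j(x)\big)^2,
\]
where $K_1$ is an extended form, the $u_j$ are linear forms, and $\kappa_j\in[0,\infty]$. If $K$ is finite, then so are $K_1$ and the $\kappa_j$, and $\rank K-\rank K_1$ is the number of nonzero $\kappa_j$.
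\end{lemma}
\begin{IEEEproof}
Let $K_1[x]=\min_zK[x,z]$. On $\dom K_1$, the minimizer of least norm is linear in $x$. Extend it to a linear map $U$. Then $K[x,z]=K_1[x]+K[0,z-Ux]$, and it remains to diagonalize $K[0,\cdot]$ orthogonally.
\end{IEEEproof}

Applied to one variable at a time, the lemma writes $K_1$ as a weighted sum of $n$ squares, of which the $i$th involves only $x_1,\dots,x_i$.

\begin{definition}
A network is \textit{grounded} if each port joins some node to a common reference node. A node \textit{carries} a quantity if that quantity is its displacement relative to the reference node.
\end{definition}

\begin{lemma} \label{lemma: forms}
Suppose that nodes of a grounded network carry nonzero multiples of $m\ge1$ variables, and let $u$ be a linear form in these variables.
\begin{enumerate}
\item A node carrying $u$ can be added with at most $m$ levers. A node carrying $\lambda u$ for some $\lambda\ne0$ can be added with at most $m-1$ levers. Neither addition constrains the variables.
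\item A term $\kappa u^2$ with $\kappa\in[0,\infty]$, $su^2$, or $s^2u^2$ can be added to \eqref{eq: energy} with at most $m-1$ levers and at most one spring, damper, or inerter, respectively.
\item For a new variable $w$, the term $\kappa(w-u)^2+sw^2$ (respectively, $\kappa(w-u)^2+s^2w^2$) can be added with at most $m-1$ levers, at most one spring, and one damper (respectively, inerter). Some node then carries a nonzero multiple of $w$. If $\kappa=0$, no lever or spring is needed.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The reference node serves if $u=0$. Otherwise, for each variable occurring in $u$, connect the first terminal pair of a lever between its node and the reference node. Connect the second pairs in series, starting at the reference node. With suitable ratios, the last node carries $u$. Starting instead at the node of one of the variables saves its lever and produces $\lambda u$. This proves Item~1.

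For Item~2, connect an element of suitable value between the last node and the reference node. For Item~3, add a free node carrying $\lambda w$. Join it to the last node by a spring of stiffness $\kappa/\lambda^2$, and to the reference node by a damper or inerter of value $1/\lambda^2$. An infinite stiffness means that two nodes are identified, and a zero stiffness means that the spring and its levers are omitted.
\end{IEEEproof}

The next lemma is the Foster--Cauer expansion, with its levers counted.

\begin{lemma} \label{lemma: Foster}
Every $H\in\C(n,p,q)$ has a grounded realization with at most $p$ dampers, $q$ inerters, $n+p+q$ springs, and
\[
\tfrac12n(n-1)+(n-1)p+(n+p-1)q
\]
levers.
\end{lemma}
\begin{IEEEproof}
Let $H=H_K$. Apply Lemma~\ref{lemma: squares} to $z$, then to $y$, and then to the $x_i$ one at a time. By Lemma~\ref{lemma: forms}, the $i$th square in $x$ costs at most $i-1$ levers, each $y_i$ costs at most $n-1$, and each $z_j$ costs at most $n+p-1$.
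\end{IEEEproof}

To remove the product $pq$, the stiffness matrix will be changed while its admittance is kept. The changes used are congruences of a symmetric linearization, as in the theory of second-order systems \cite{GFP02,DRV20}. The point of the next lemma is that an extremal choice splits off a part containing at most one damper. Blocks of a matrix are indexed by the corresponding variables.

\begin{lemma} \label{lemma: splitting}
Let $p\ge1$, and let $K^0$ be positive definite with $K^0_{yx_1}\ne0$. Then there are a positive definite $K$ with $H_K=H_{K^0}$, a number $\epsilon\in\{0,1\}$, and an integer $0\le t\le q$ with $\epsilon+t\ge1$, such that the following holds. Let $\xi$ consist of $x$, the first $\epsilon$ entries of $y$, and the first $t$ entries of $z$, and let $\eta$ consist of the other variables. Then $\ker K_{\eta\xi}$ contains a subspace of dimension $\epsilon+t$, which contains the $x_1$-axis if $\epsilon=1$.
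\end{lemma}
\begin{IEEEproof}
If $q=0$, rotate $y$ so that $K^0_{yx_1}$ is a multiple of $e_1$, and take $\epsilon=1$ and $t=0$. Assume from now on that $q\ge1$.

\textit{An extremal matrix.} Write $H=H_{K^0}$, and associate with a symmetric matrix $K$ the polynomial matrix
\[
M(s)=\begin{bmatrix}K_{yy}+sI&K_{yz}\\K_{zy}&K_{zz}+s^2I\end{bmatrix}.
\]
Let $\mathcal K$ be the set of positive definite $K$ having the same $H_K$ and the same polynomial $\det M(s)$ as $K^0$. This set is bounded, because $K_{xx}=H(\infty)$ and $\tr M(0)\le\det M(1)$. It is closed, because $\det K=\det H(0)\det M(0)$ is a fixed positive number. Choose $K\in\mathcal K$ minimizing $|K_{zx_1}|$, and put $r=K_{zx_1}$. Since
\[
|K_{yx_1}|^2=\lim_{s\to\infty}s\big(H(\infty)-H(s)\big)_{11},
\]
the vector $K_{yx_1}$ is nonzero. Rotate $y$ so that $K_{yx_1}=ae_1$ with $a>0$.

\textit{Variations within $\mathcal K$.} Let
\[
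E=\begin{bmatrix}I_p&0&0\\0&0&I_q\\0&I_q&0\end{bmatrix},\quad
F=\begin{bmatrix}K_{yy}&K_{yz}&0\\K_{zy}&K_{zz}&0\\0&0&-I_q\end{bmatrix},
\]
and let $B$ have the block rows $K_{yx}$, $K_{zx}$, $0$. Eliminating the third block gives
\begin{equation} \label{eq: linearization}
\begin{split}
H(s)&=K_{xx}-B^T(sE+F)^{-1}B,\\
\det M(s)&=(-1)^q\det(sE+F).
\end{split}
\end{equation}
Consider the matrices $V\in\R^{(p+2q)\times q}$ that satisfy
\begin{equation} \label{eq: constraints}
\begin{gathered}
V^TEV=0,\qquad V^TFV=-I,\\
V^TFEFV=0,\qquad B^TV=0.
\end{gathered}
\end{equation}
One of them is $V_0=[\,0\ \ 0\ \ I_q\,]^T$.

Given any such $V$, put $U=-EFV$. As $E^2=I$, it follows that $U^TEU=0$ and $U^TEV=I$. The form $E$ has $p+q$ positive and $q$ negative squares. It is therefore positive definite on the $E$-orthogonal complement of the columns of $U$ and $V$. Hence, there is a matrix $P=[\,X\ \ U\ \ V\,]$ with $P^TEP=E$.

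Now $P^TFV=-P^TEU=-V_0$ and $V^TB=0$. Thus, $P^TFP$ and $P^TB$ have the same block shapes as $F$ and $B$. Together with $K_{xx}$, they define a symmetric matrix $K'$ for which both expressions in \eqref{eq: linearization} are unchanged. The corresponding $M'(s)$ is non-singular for all $s\ge0$ and positive definite for large $s$, so $M'(0)>0$. Its Schur complement in $K'$ is $H(0)>0$. Therefore $K'\in\mathcal K$. Moreover,
\[
K'_{zx_1}=U^TBe_1=-V^Tf,
\]
where $f:=FEBe_1$ has the blocks $aK_{yy_1}$, $aK_{zy_1}$, and $-r$. Consequently, $V_0$ minimizes $|V^Tf|^2$ subject to \eqref{eq: constraints}.

\textit{The multipliers.} At a constrained minimum, the gradients of the objective and of the constraints are linearly dependent. So there are $\tau\in\R$, $\mu\in\R^{q\times n}$, and symmetric matrices $\Lambda_0$, $\Lambda_1$, $\Lambda$, not all zero, such that
\[
\tau fr^T+EV_0\Lambda_0+FV_0\Lambda_1+FEFV_0\Lambda+B\mu^T=0.
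\]
The three block rows of this equation are
\begin{align*}
K_{yz}\Lambda&=K_{yx}\mu^T+\tau aK_{yy_1}r^T,\\
K_{zz}\Lambda&=K_{zx}\mu^T+\tau aK_{zy_1}r^T+\Lambda_0,\\
\Lambda_1&=-\tau rr^T.
\end{align*}
In particular, $\tau$, $\mu$, and $\Lambda$ are not all zero. If $\tau=0$, let $\epsilon=0$, $w=x$, and $\Theta=\mu$. If $\tau\ne0$, let $\epsilon=1$, $w=(x,y_1)$, and $\Theta=[\,\mu\ \ \tau ar\,]$. In both cases,
\begin{equation} \label{eq: multipliers}
K_{yz}\Lambda-K_{yw}\Theta^T=0,\quad K_{zz}\Lambda-K_{zw}\Theta^T=\Lambda_0.
\end{equation}

\textit{The splitting.} Let $Z=\ker\Lambda\cap\ker\Theta^T$ and $t=\dim Z^\perp$. Then $t\ge1$ if $\epsilon=0$. Rotate $z$ so that its first $t$ coordinates span $Z^\perp$, which contains the range of $\Lambda$. The vectors
\begin{equation} \label{eq: kernel}
(w,z)=(-\Theta^Tv,\ \Lambda v),\qquad v\in Z^\perp,
\end{equation}
form a $t$-dimensional subspace of the $\xi$-space. By \eqref{eq: multipliers}, every $y$-row of $K$ annihilates them. The $z$-rows belonging to $\eta$ do so too. Indeed, for $u\in Z$ one has $\Lambda_0u=0$, and hence $u^T\Lambda_0v=0$ by symmetry. This settles the case $\epsilon=0$.

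If $\epsilon=1$, then $r\in Z^\perp$. Together with $K_{yx_1}=ae_1$, this shows that $K_{\eta x_1}=0$. The $x_1$-axis is not contained in the subspace \eqref{eq: kernel}, because the $y_1$-row does not annihilate it. Their sum has dimension $t+1$, as required.
\end{IEEEproof}

The splitting gives a cascade of a section and an $n$-port load, in the spirit of Darlington's synthesis \cite{Dar39}, except that the section may contain a damper. The next lemma also covers networks whose spring part has no well-defined admittance.

\begin{lemma} \label{lemma: cascade}
Let $p\ge1$ and $H\in\C(n,p,q)$. There are $\epsilon\in\{0,1\}$ and $0\le t\le q$ with $\epsilon+t\ge1$, a finite $H_b\in\C(n,p-\epsilon,q-t)$, and an extended form $K_a$ in $(x,g,y,z)\in\R^n\times\R^n\times\R^\epsilon\times\R^t$, such that
\begin{equation} \label{eq: cascade}
\begin{split}
H(s)[x]=\min_{g,y,z}\big\{&K_a[x,g,y,z]+s|y|^2\\
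&+s^2|z|^2+H_b(s)[g]\big\}.
\end{split}
\end{equation}
Furthermore, an $n$-dimensional space of linear relations holds on $\dom K_a$, and these relations do not involve $x_1$ if $\epsilon=1$.
\end{lemma}
\begin{IEEEproof}
Suppose first that $H=H_{K^0}$ with $K^0$ as in Lemma~\ref{lemma: splitting}. Choose a matrix $\Phi$ with $n$ independent rows whose kernel is the subspace found there. Then $K_{\eta\xi}=\Gamma\Phi$ for some $\Gamma$. For $\gamma>0$, put $Q=\Gamma^TK_{\eta\eta}^{-1}\Gamma+\gamma I$ and
\begin{align*}
K_b[g,\eta]&=Q[g]+2\eta^T\Gamma g+K_{\eta\eta}[\eta],\\
K_a[\xi,g]&=(K_{\xi\xi}-\Phi^TQ\Phi)[\xi]+\infty\cdot|g-\Phi\xi|^2.
\end{align*}
The form $K_b$ is positive definite, and so is $K_{\xi\xi}-\Phi^TQ\Phi$ for small $\gamma$. Thus, \eqref{eq: cascade} holds with $H_b=H_{K_b}$, and the relations are $g=\Phi\xi$. A change of basis in $g$ makes $H_b(1)=I$. By \eqref{eq: HK}, this implies
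\begin{equation} \label{eq: bounds}
\min\{1,s^2\}I\le H_b(s)\le\max\{1,s^2\}I.
\end{equation}

Any extended form is a limit of such matrices $K^0$. Pass to a subsequence on which $\epsilon$ and $t$ are constant, the forms $K_a$ and $K_b$ converge, and the spaces of relations converge in the Grassmannian. The relations persist in the limit, since they are expressed by $R_{K_a}\nu=0$. By Lemma~\ref{lemma: continuity} and \eqref{eq: bounds}, each $H_b(s)$ converges to the positive definite matrix determined by the limit of $K_b$. Applying Lemma~\ref{lemma: continuity} to both sides of \eqref{eq: cascade} completes the proof.
\end{IEEEproof}

\subsection{Main Proof}

\textit{Theorem~1:}
If an $n$-port admittance is realizable with at most $p$ dampers, at most $q$ inerters, and arbitrary numbers of springs and levers, then it is realizable with at most $p$ dampers, $q$ inerters, $n+p+q$ springs, and $L(n,p,q)$ levers.

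\begin{IEEEproof}
Let
\[
L'(n,p,q)=\tfrac12n(n-1)+(n-1)p+2nq.
\]
In view of Lemma~\ref{lemma: Foster}, it suffices to show that every $H\in\C(n,p,q)$, finite or not, has a grounded realization with at most $p$ dampers, $q$ inerters, $n+p+q$ springs, and $L'(n,p,q)$ levers. The proof is by induction on $n+p+q$. Lemma~\ref{lemma: Foster} covers $p=0$, so let $p\ge1$ and take the representation \eqref{eq: cascade}. The subspace $\mathcal D=\dom K_a$ has dimension at most $n+\epsilon+t$.

In Cases~1--3 below, $\dim\mathcal D\le n+t$. These cases make no further use of the relations in Lemma~\ref{lemma: cascade}, and they need at most $n+p+q-\epsilon$ springs.

\textit{Case~1: $\dim\mathcal D\le n+t$, and the $x_i$ are linearly dependent on $\mathcal D$.}
The domain of $H(s)$ is independent of $s$ and has dimension $m<n$. If $m=0$, join all ports to the reference node. Otherwise, choose $m$ of the $x_i$ as coordinates on this domain, and realize the resulting member of $\C(m,p,q)$ by induction. Each other port variable is a linear form in these coordinates and costs at most $m$ levers. The total is at most
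\[
m(n-m)+L'(m,p,q)\le L'(n,p,q).
\]
At most $n+p+q-1$ springs are used.

\textit{Case~2: $\dim\mathcal D\le n+t$, the $x_i$ are independent on $\mathcal D$, and the $x_i$ and $z_j$ together are dependent.}
After a rotation of $z$, one has $z_1=u(x)$ on $\mathcal D$ for a linear form $u$. Deleting $s^2z_1^2$ from \eqref{eq: cascade} shows that $H(s)=s^2u^2+H'(s)$ with $H'\in\C(n,p,q-1)$. Induction gives a realization with at most $n-1+L'(n,p,q-1)\le L'(n,p,q)$ levers and $n+p+q-1$ springs.

\textit{Case~3: $\dim\mathcal D=n+t$, and $(x,z)$ are coordinates on $\mathcal D$.}
Now $K_a$ is a finite form in $(x,z)$, and $y$ and the $g_i$ are linear forms in $(x,z)$. Enlarge the span of the $g_i$ to an $n$-dimensional space $\mathcal G$ of linear forms. For any basis of $\mathcal G$, the load is a member of $\C(n,p-\epsilon,q-t)$ evaluated on that basis.

Subtract from $K_a$ its minimum for given values of the forms in $\mathcal G$, and add this minimum to the load. The remainder $\bar K_a$ is non-negative definite and vanishes on an $n$-dimensional space of minimizers. Hence, $\rank\bar K_a\le t$.

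The $z$-parts of the forms in $\mathcal G$ span a space of dimension $k\le\min\{n,t\}$. Rotate $z$ into $(z',z'')\in\R^k\times\R^{t-k}$ so that these forms involve only $x$ and $z'$. Apply Lemma~\ref{lemma: squares} to $\bar K_a$, first in $z''$, then in $z'$, and then in the $x_i$ one at a time. At most $t$ squares have nonzero weights. At most $t-k$ of them belong to $z''$, and each of these costs at most $n+k-1$ levers. Each of the others costs at most $n-1$. Therefore, $\bar K_a+s^2|z|^2$ is realized with at most $t$ springs, $t$ inerters, and
\[
t(n-1)+k(t-k)
\]
levers. Nonzero multiples of all the $z_j$ are carried by nodes.

Next, take a basis of $\mathcal G$ in reduced echelon form with respect to the $n+k$ variables $(x,z')$. Each of its $n$ members involves at most $k+1$ variables. With at most $nk$ further levers, one obtains nodes carrying nonzero multiples of them, and the load is attached to these nodes. Since $(n-k)(t-k)\ge0$, the number of levers so far is at most
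\[
t(n-1)+k(n+t-k)\le(2n-1)t.
\]
If $\epsilon=1$, the damper acts on a form in $n+t$ variables and costs at most $n+t-1$ more. The section thus needs at most $2nt+\epsilon(n-1)$ levers. By induction, the load needs at most $L'(n,p-\epsilon,q-t)$, and these two numbers add up to $L'(n,p,q)$. The number of springs is at most $t+(n+p+q-\epsilon-t)$.

\textit{Case~4: $\dim\mathcal D=n+t+1$.}
Then $\epsilon=1$, and $\mathcal D$ is the whole solution space of the relations. As they do not involve $x_1$, one has $\mathcal D=\R\times\mathcal D'$, where $\R$ is the $x_1$-axis and $\dim\mathcal D'=n+t$. Completing the square gives
\[
K_a=\kappa(x_1-h)^2+K_a'
\]
on $\mathcal D$, where $0\le\kappa<\infty$, and $h$ and $K_a'$ are a linear form and a non-negative definite form on $\mathcal D'$.

Let $\tilde H$ be defined by \eqref{eq: cascade}, with a new first port variable $\tilde x_1$ and with $K_a'+\infty\cdot(\tilde x_1-h)^2$ in place of $K_a$. The domain of this form has dimension $n+t$. By Cases~1--3, $\tilde H$ is realized with at most $L'(n,p,q)$ levers and $n+p+q-1$ springs. A spring of stiffness $\kappa$ in series with its first port then gives $H$.
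\end{IEEEproof}

\section{Proof of Theorem~2}

\subsection{Preliminary Lemmas}

The lower bound uses admittances that are nearly constant on many long intervals of the positive real axis. On such an interval, the value will be shown to depend only on the dampers and the lever ratios. An elementary predecessor of this idea is the fact that a transformerless network with one resistor has equal impedances at $0$ and $\infty$ when both are finite and nonzero; see, for example, its use in \cite{CWLC17}.

\begin{lemma} \label{lemma: plateau}
Consider a sequence of $n$-port networks with admittances $Y_m$. Suppose that each has at most $p'$ dampers, $q'$ inerters, and $\ell$ levers, and any number of springs. For $j=1,\dots,J$, suppose that $(I+Y_m(s))^{-1}$ tends to a constant matrix $S_j$, uniformly on intervals $[a_{jm},b_{jm}]\subset(0,\infty)$ with $b_{jm}/a_{jm}\to\infty$. Then at most $p'+\ell$ of the entries of $S_1,\dots,S_J$ are algebraically independent over $\Q$.
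\end{lemma}
\begin{IEEEproof}
Eliminate every node that meets only springs by the star-mesh transformation \cite{Ver70}, merge parallel springs, and discard spring loops. Only finitely many configurations remain, so the configuration may be assumed fixed. Let $c_m$ and $\rho_m$ be the vectors of damping coefficients and lever ratios.

Consider the vectors that list the elongations of all ports, dampers, springs, and inerters, in this order. They form a subspace determined by $\rho_m$. Along a subsequence, Gaussian elimination can be performed with the same pivots. The subspace is then the column space of $A(\rho_m)$, where $A$ is one matrix with entries in $\Q(\rho)$ and $A(\rho_m)$ has full column rank.

Let $D(s)$ be diagonal, with entries $1$, $c_e$, $k_e/s$, and $b_es$ for the four kinds of coordinates. Let $\Omega$ be diagonal, with the corresponding entries $0$, $0$, $-1$, and $1$. The orthogonal projector onto the column space of $D^{1/2}A$ is
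\[
\Pi=D^{1/2}A(A^TDA)^{-1}A^TD^{1/2}.
\]
By \eqref{eq: energy}, its leading $n\times n$ block is $(I+Y_m(s))^{-1}$. With $\theta=\log s$, one has $dD/d\theta=\Omega D$, and so
\[
\frac{d\Pi}{d\theta}=\tfrac12(\Omega\Pi+\Pi\Omega)-\Pi\Omega\Pi.
\]
In terms of the Frobenius norm, this gives
\begin{equation} \label{eq: monotone}
\frac{d}{d\theta}\tr(\Omega\Pi)=\tfrac12\|\Omega\Pi-\Pi\Omega\|_F^2 .
\end{equation}
The quantity $|\tr(\Omega\Pi)|$ is at most the order of $\Omega$, which is fixed. The integral of \eqref{eq: monotone} over all $\theta$ is therefore bounded independently of $m$. Consequently, for each $j$ there are points $s_{jm}\in[a_{jm},b_{jm}]$ at which $\Omega\Pi-\Pi\Omega\to0$.

Fix $j$. Along a further subsequence, the projectors at these points converge to a projector that commutes with $\Omega$ and has leading block $S_j$. Its range is a direct sum $W'\oplus W''$. Here $W'$ is supported on the ports and dampers, and $W''$ on the springs and inerters. Choose sets $\mathcal I'$ and $\mathcal I''$ of such coordinates onto which $W'$ and $W''$, respectively, project bijectively, and put $\mathcal I=\mathcal I'\cup\mathcal I''$.

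For large $m$, the submatrix $A_{\mathcal I}$ formed by the rows in $\mathcal I$ is non-singular. The basis matrices
\[
D^{1/2}AA_{\mathcal I}^{-1}D_{\mathcal I}^{-1/2}
\]
are normalized to the identity on $\mathcal I$. They converge to the basis matrix of $W'\oplus W''$ with the same normalization, which is block diagonal.

Let $A'$ be the submatrix of $AA_{\mathcal I}^{-1}$ with the port and damper rows and the columns in $\mathcal I'$. Let $D'=\diag(I_n,c)$ be the corresponding block of $D$. It follows that the column space of $(D')^{1/2}A'$ converges to $W'$. Writing $A'_0$ for the port rows of $A'$, one obtains
\[
S_j=\lim_{m\to\infty}\Psi_j(c_m,\rho_m),\quad
\Psi_j:=A'_0(A'^TD'A')^{-1}A_0'^T,
\]
with $\Psi_j=0$ if $W'=0$. The entries of $\Psi_j$ lie in $\Q(c,\rho)$. The values of the springs and inerters have disappeared.

Do this for all $j$, using nested subsequences. Any $p'+\ell+1$ entries of $\Psi_1,\dots,\Psi_J$ are rational functions of at most $p'+\ell$ variables. They therefore satisfy a nonzero polynomial equation with rational coefficients, and so do their limits.
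\end{IEEEproof}

\begin{lemma} \label{lemma: chain}
Let $N=n+p$ and $J=N+2q$. There are subspaces $V_0=0,V_1,\dots,V_J=\R^N$ with the following properties.
\begin{enumerate}
\item Of any two consecutive subspaces, one is a hyperplane of the other. The dimension decreases in exactly $q$ steps.
\item Let $\Pi_j$ be the orthogonal projector onto $V_j$, and let $S_j$ be its leading $n\times n$ block. At least $p+L(n,p,q)$ of the entries of $S_1,\dots,S_J$ are algebraically independent over $\Q$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let the dimension rise from $0$ to $N$ in unit steps, and insert $q$ excursions, each consisting of a step down and a step up. The excursions start at dimension $n+1$ if $p\ge1$, and at dimension $n$ if $p=0$.

Call an $m$-dimensional subspace \textit{uniform} if it projects bijectively onto every set of $m$ coordinates. The zero subspace is uniform, and so is the orthogonal complement of a uniform subspace. Suppose that uniform subspaces $V_0,\dots,V_j$ have been chosen, and let $\mathbb F$ be the countable field generated by the entries of $\Pi_0,\dots,\Pi_j$. Put $W=V_j$ for a step down and $W=V_j^\perp$ for a step up, and let $m=\dim W$.

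The space $W$ has a basis over $\mathbb F$. Let $v$ be a combination of this basis with real coefficients that are algebraically independent over $\mathbb F$. Define $V_{j+1}$ by
\[
\Pi_{j+1}=\Pi_j\mp vv^T/|v|^2,
\]
with the minus sign for a step down. This replaces $W$ by $W\cap v^\perp$, which is again uniform. Indeed, the vectors of $W$ that vanish on $m-1$ given coordinates form a line defined over $\mathbb F$, and $v$ is not orthogonal to that line.

Let $\nu=\min\{m-1,n\}$. The projection of $W$ onto the first $\nu$ coordinates is surjective and has a nonzero kernel. It therefore maps the unit sphere of $W$ onto a solid ellipsoid. A polynomial relation over $\mathbb F$ among the numbers $v_i^2/|v|^2$, $i\le\nu$, would hold identically in the coefficients of $v$. It would then hold on an open subset of $\R^\nu$, and so would be trivial. Hence, the first $\nu$ diagonal entries of $S_{j+1}$ are algebraically independent over $\mathbb F$.

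It remains to add the numbers $\nu$. The $N$ steps outside the excursions contribute
\[
\sum_{m=1}^{n+p}\min\{m-1,n\}=\tfrac12n(n-1)+np.
\]
If $p\ge1$, the two steps of an excursion have $m=n+1$ and $m=p$, and contribute $n+\min\{p-1,n\}$. If $p=0$, they have $m=n$ and $m=1$, and contribute $n-1$. In both cases, this is $\min\{n+p-1,2n\}$. The total is $p+L(n,p,q)$.
\end{IEEEproof}

For a positive definite $K$ of order $n+p+q$, write $Y_K(s)=H_K(s)/s$. This is the admittance of a network of springs and levers with stiffness matrix $K$, terminated in $p$ unit dampers and $q$ unit inerters.

\begin{lemma} \label{lemma: staircase}
Let $S_j$ be as in Lemma~\ref{lemma: chain}. There are positive definite matrices $K_T$, $T>1$, such that for $j=1,\dots,J$,
\[
(I+Y_{K_T}(s))^{-1}\to S_j\quad\text{as }T\to\infty,
\]
uniformly for $T^{j+1/3}\le s\le T^{j+2/3}$.
\end{lemma}
\begin{IEEEproof}
Let $U_j$ be the space of linear forms that vanish on $V_j$. There are forms $u_1,\dots,u_{N+q}$ and integers $0\le\alpha_i<\beta_i\le J$ such that, for every $j$, the forms with $\alpha_i\le j<\beta_i$ are a basis of $U_j$. Moreover, $\alpha_i=0$ exactly for $i\le N$.

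To construct them, start with a basis of $U_0$, and append a new form whenever $U_j$ grows. When $U_j$ shrinks, retire the current form of least index that is not in $U_{j+1}$. Subtract multiples of it from the current forms of larger index, so that they lie in $U_{j+1}$. Make these changes at the earlier stages too. The earlier bases remain bases, because the retired form was present whenever a modified form was.

Regard the $u_i$ as forms in $(x,y)\in\R^N$, and let
\[
K_T=\sum_{i\le N}T^{\beta_i}u_i^2+\sum_{i>N}T^{\beta_i}\big(u_i-T^{\alpha_i/2}z_{i-N}\big)^2.
\]
This form is positive definite. Minimizing $(K_T+s^2|z|^2)/s$ over $z$ gives $G_T(s)=\sum_i\phi_i(s)u_i^2$, where
\[
\phi_i(s)=\begin{cases}T^{\beta_i}/s,&i\le N,\\
\big(s/T^{\beta_i}+T^{\alpha_i}/s\big)^{-1},&i>N.\end{cases}
\]
On the $j$th interval, $\phi_i\ge T^{1/3}/2$ if $\alpha_i\le j<\beta_i$, and $\phi_i\le T^{-1/3}$ otherwise. Hence, $(I+G_T(s))^{-1}\to\Pi_j$ uniformly there. By \eqref{eq: HK}, the leading $n\times n$ block of $(I+G_T(s))^{-1}$ is $(I+Y_{K_T}(s))^{-1}$.
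\end{IEEEproof}

\subsection{Main Proof}

\textit{Theorem~2:}
For any $n\ge1$ and $p,q,q'\ge0$, there are $\delta>0$ and a nonempty open set of positive definite matrices $K$ of order $n+p+q$ with the following property. If a network has at most $q'$ inerters and any number of springs, and its admittance $Y$ satisfies
\begin{equation} \label{eq: approximation}
\big\|(I+Y)^{-1}-(I+Y_K)^{-1}\big\|_\infty\le\delta,
\end{equation}
then it contains at least $p+L(n,p,q)$ dampers and levers in total. Here $\|\cdot\|_\infty$ is the supremum of the operator norm over the open right half-plane.

\begin{IEEEproof}
Call a network \textit{small} if it has at most $q'$ inerters and fewer than $p+L(n,p,q)$ dampers and levers in total. Suppose that for every integer $T\ge2$ there is a small network whose admittance $Y_T$ satisfies
\[
\big\|(I+Y_T(s))^{-1}-(I+Y_{K_T}(s))^{-1}\big\|\le1/T
\]
for all $s\in[1,T^{J+1}]$. Along a subsequence, the numbers $p'$ of dampers and $\ell$ of levers are constant. By Lemmas~\ref{lemma: staircase} and \ref{lemma: plateau}, at most $p'+\ell<p+L(n,p,q)$ entries of the $S_j$ are algebraically independent. This contradicts Lemma~\ref{lemma: chain}.

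Hence, for some $T$, every small network has an error larger than $1/T$ somewhere on $[1,T^{J+1}]$. On this compact interval, $(I+Y_K(s))^{-1}$ is within $1/(2T)$ of $(I+Y_{K_T}(s))^{-1}$ for all $K$ in a neighborhood of $K_T$. The theorem holds for this neighborhood, with $\delta=1/(2T)$.
\end{IEEEproof}

The left-hand side of \eqref{eq: approximation} is half the $H_\infty$ distance between the two scattering matrices.

\section{Number of Levers for Networks with $p$ Dampers, $q$ Inerters, and an Arbitrary Number of Springs}

The two bounds meet, which answers the question of Section~\ref{sec: introduction}.

\textit{Theorem~3:}
Consider all $n$-port admittances realizable with at most $p$ dampers, at most $q$ inerters, and arbitrary numbers of springs and levers. Every one of them is realizable with at most $p$ dampers, at most $q$ inerters, an arbitrary number of springs, and at most $\ell$ levers, if and only if $\ell\ge L(n,p,q)$.

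\begin{IEEEproof}
\textit{Necessity.} Take $K$ from Theorem~2 with $q'=q$. By Lemma~\ref{lemma: Foster}, $Y_K$ belongs to the class considered. By Theorem~2, any realization of it with at most $p$ dampers and $q$ inerters has at least $L(n,p,q)$ levers.

\textit{Sufficiency.} This is Theorem~1.
\end{IEEEproof}

The following special cases are worth recording.
\begin{enumerate}
\item[1.] Spring networks with $n$ ports need $n(n-1)/2$ levers in the worst case, and so do resistive networks. In particular, three-port spring networks need three. No number of extra springs saves a single lever from the triangular factorization of the stiffness matrix.
\item[2.] Lossless networks with $n$ ports and $q$ inerters need $n(n-1)/2+(n-1)q$ levers. The Foster--Cauer expansion is therefore optimal in the worst case, even against networks with unrestricted springs and any fixed number of extra inerters.
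\item[3.] One-port networks need $q\min\{p,2\}$ levers. The cost of an inerter is one lever when there is one damper, and two levers for every larger number of dampers.
\item[4.] For one damper and one inerter, three springs and one lever suffice. This covers the admittance of \cite{CWZC15s} for every non-negative definite matrix of order three, including the part that no lever-free network with one damper and one inerter reaches.
\end{enumerate}

Three limitations should be noted. Theorem~1 is an existence result, since Lemmas~\ref{lemma: splitting} and \ref{lemma: cascade} use a non-convex minimization and compactness. In Theorem~2, the open set and $\delta$ depend on $q'$, the natural frequencies of the examples are widely separated, and no estimate of $\delta$ is obtained. Finally, Theorem~2 shows that each additional damper lowers the worst-case number of levers by at most one, but whether this saving can be achieved is not settled here.

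\end{document}
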